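\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\load}{load}
\newcommand{\Xa}{\mathcal X_a}
\newcommand{\CC}{\mathbb C}

\title{Input Matrix Construction with Forbidden States\\ and Finitely Many Gain Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With arbitrary real gains, the least number of inputs that makes a linear system controllable is the maximum geometric multiplicity $k_{\max}$ of its state transition matrix (STM). This remains true when some states are forbidden, as long as the problem is feasible. We study the problem with forbidden states when each gain has only $q\ge2$ admissible values, such as $0$ and $1$. Let $\nu$ be the controllability index obtained when every accessible state has its own input, and put $L=k_{\max}+\log_q\nu$. It is proven that $L+O(1+\log_q L)$ inputs suffice, whatever the dimension of the system. Given the eigenbases of the STM, a zero-error randomized algorithm constructs the input matrix in expected polynomial time. A further, nonconstructive step gives the bound $k_{\max}+O(1+\log_q\nu)$. The term $\log_q\nu$ is optimal, including its coefficient: some systems with distinct eigenvalues need $\log_q(\nu+1)$ inputs, and for fixed $q$ it is NP-hard to come within $(1-\varepsilon)\log_q\nu$ inputs of the optimum. The constants hidden in $O(\cdot)$ are absolute but large.
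\end{abstract}

\section{Introduction}

Input selection asks how a linear system can be made controllable with little actuation; see Ballotta et al.\ (2026) for a survey. Minimizing the number of actuated states is NP-hard (Olshevsky, 2014). The minimal number of independent inputs, on the other hand, is simply the maximum geometric multiplicity $k_{\max}$ of the state transition matrix (STM); see Zhou (2016). Zhang and Zhou (2018) proved that this number does not change when some states are forbidden, that is, cannot be actuated directly, provided that the problem stays feasible. They also gave a polynomial-time construction of the input matrix, and proposed constructions under further restrictions on its entries as a topic for later work.

Their construction needs a large supply of gain values. For an STM of order $n$, it tries up to $n+1$ increments at each step. In a network, however, an input is often a signal that a node either receives or does not receive, and adjustable gains have finitely many settings. Such restrictions matter. Some graphs with simple Laplacian spectrum cannot be controlled by any single $0/1$ input vector (Aguilar \& Gharesifard, 2015; Aguilar, 2020), whereas threshold graphs can be controlled by $k_{\max}$ of them (Hsu, 2017). For a general STM with $p$ distinct eigenvalues and $q$ values per gain, a random matrix and a union bound show that $k_{\max}+\lceil\log_q p\rceil$ inputs suffice. We know of no better published bound in the presence of forbidden states. It grows with the size of the network, even if every forbidden state is just the integral of an accessible one.

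In this paper the size of the network is replaced by the controllability index $\nu$ of the system in which every accessible state has its own input. This index measures how deep the forbidden states lie behind the accessible ones. There are three contributions. Firstly, we show that $L+O(1+\log_qL)$ inputs suffice, where $L=k_{\max}+\log_q\nu$, and we construct the input matrix from the eigenbases in expected polynomial time. Each gain may have its own list of $q$ values. Secondly, we show nonconstructively that the number of inputs needed beyond $k_{\max}$ is $O(1+\log_q\nu)$, independently of both $n$ and $k_{\max}$. Thirdly, we prove that the coefficient of $\log_q\nu$ in the first bound cannot be lowered. For fixed $q$ and bounded $k_{\max}$, the quantity $(1+o(1))\log_q\nu$ is both the worst-case number of inputs and, unless $\mathrm{NP}=\mathrm{ZPP}$, the best additive error that a zero-error algorithm can guarantee in expected polynomial time.

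The construction is based on the local lemma, which cannot be applied directly for two reasons. One state may lie in the support of every eigenvector, and an eigenvector with large support may meet an unbounded number of eigenvectors with small support. We remove the first obstacle by setting heavily used states aside and treating them recursively. This idea is adapted from work on essential covers of the cube (Yehuda \& Yehudayoff, 2024; Sauermann \& Xu, 2023). For the second, we reserve a nested family of sparse sets of entries of the input matrix. A failure at a large scale is then repaired using only entries on which the requirements at much smaller scales do not depend. The whole reservation costs each requirement at most one input, however many scales there are.

Section 2 formulates the problem and collects the tools. Section 3 gives the construction, and Section 4 removes the dependence of the excess on $k_{\max}$. Lower bounds are proved in Section 5, and Section 6 concludes.

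\medskip
\noindent\textbf{Notations:} Write $[l]=\{1,\dots,l\}$. Elements of $\CC^E$ are row vectors indexed by a finite set $E$. For a subspace $V\subseteq\CC^E$ and $T\subseteq E$, let $V[T]$ be the space of vectors of $V$ that vanish outside $T$. Column $c$ of a matrix $B$ is $B_c$. All constants in $O(\cdot)$ are absolute.

\section{Problem Formulation and Preliminaries}

Consider the plant
\[
\dot x(t)=Ax(t)+Bu(t),\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times l},
\]
with a set $\Xa\subseteq[n]$ of accessible states. Let $A$ have distinct eigenvalues $\lambda_1,\dots,\lambda_p\in\CC$, with geometric multiplicities $k_1,\dots,k_p$, and let $k_{\max}=\max_ik_i$.

For each $j\in\Xa$ and $c\in[l]$, a list $\mathcal L_{jc}$ of $q\ge2$ distinct real numbers is given. The matrix $B$ is \emph{admissible} if $B_{jc}\in\mathcal L_{jc}$ for $j\in\Xa$ and its other rows are zero. We seek an admissible $B$ with few columns such that $(A,B)$ is controllable. This is the minimal input controllability problem (MICP) with forbidden states and finite lists. When all lists equal $\{0,\dots,q-1\}$, its optimal value is denoted by $l_q(A,\Xa)$.

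Let $B_a$ consist of the columns of the identity matrix indexed by $\Xa$. We assume throughout that $(A,B_a)$ is controllable, since otherwise there is no solution even with real gains.

\begin{definition}[Index of the accessible set]
The index $\nu$ is the least positive integer such that $\rank[B_a,AB_a,\dots,A^{\nu-1}B_a]=n$.
\end{definition}

\begin{example}
In a second-order network $\ddot y=-Ky-D\dot y+f$, only the velocities are accessible. Here $\nu=2$ for every number of nodes and all matrices $K$ and $D$. More generally, a network of agents of order $r$, each actuated in the equation for its $r$th derivative, has $\nu=r$.
\end{example}

As in Zhang and Zhou (2018), left eigenbases of $A$ are assumed to be available. Running times count arithmetic operations and comparisons. Define
\[
V_i=\{wB_a:\ w\in\CC^{1\times n},\ wA=\lambda_iw\}\subseteq\CC^{\Xa}.
\]
By the PBH test for $(A,B_a)$, we have $\dim V_i=k_i$. From now on an admissible matrix is identified with its rows in $\Xa$. The PBH test for $(A,B)$ then reads as follows.

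\begin{lemma}\label{lem:pbh}
The pair $(A,B)$ is controllable if and only if $vB\ne0$ for every $i$ and every nonzero $v\in V_i$.
\end{lemma}

Three more tools are needed.

\begin{lemma}[Erd\H os, 1945]\label{lem:lo}
Let $\xi_1,\dots,\xi_d$ be independent, each uniform on a finite real set with at least two elements. If $v_1,\dots,v_d\in\CC$ are nonzero, then $\sum_jv_j\xi_j$ takes any given value with probability at most $d^{-1/2}$.
\end{lemma}

Erd\H os's bound $2^{-d}\binom d{\lfloor d/2\rfloor}\le d^{-1/2}$ concerns real coefficients and two-element sets. To obtain the form above, apply a real-linear map $\CC\to\mathbb R$ that annihilates no $v_j$, and draw each $\xi_j$ by first drawing a uniform two-element subset of its range.

For a set $Y$ of columns of a matrix and a positive integer $\sigma$, let $r_\sigma(Y)$ be the largest size of a union of $\sigma$ linearly independent subsets of $Y$. By the matroid union theorem (Schrijver, 2003, Chapter 42), $r_\sigma$ is the rank function of a matroid,
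\begin{equation}\label{eq:union}
r_\sigma(Y)=\min_{Z\subseteq Y}\big(|Y\setminus Z|+\sigma\rank Z\big),
\end{equation}
and a largest union can be found in polynomial time. A \emph{coloop} of $Y$ is an element whose deletion lowers $r_\sigma(Y)$.

\begin{lemma}\label{lem:union}
Let $S$ be the set of coloops of $Y$. Then $|S|\le\sigma\rank Y$, and $Y\setminus S$ contains $\sigma$ disjoint bases of the span of $Y\setminus S$.
\end{lemma}

\begin{proof}
Coloops belong to every largest union, which gives the first claim. The set $Y'=Y\setminus S$ has no coloops. In \eqref{eq:union} for $Y'$, any element outside a minimizing set would be a coloop. Hence the minimizer is $Y'$ itself, and $r_\sigma(Y')=\sigma\rank Y'$.
\end{proof}

The last tool is an algorithmic local lemma in which only some of the variables of an event are redrawn. It belongs to the line of work of Moser and Tardos (2010) and Achlioptas and Iliopoulos (2016). We prove the form that is used below.

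\begin{lemma}[Resampling]\label{lem:lll}
Consider finitely many independent, finitely valued random variables and $m$ events $\mathcal E_\alpha$. Let $\mathcal E_\alpha$ be determined by a set $D_\alpha$ of variables, and let $\emptyset\ne Q_\alpha\subseteq D_\alpha$. Suppose that $\mathcal E_\alpha$ has conditional probability at most $\gamma_\alpha$ for every value of the variables outside $Q_\alpha$. Choose $x_\alpha\in(0,1]$, and put $\load(e)=\sum_{\beta:\,e\in D_\beta}x_\beta$ for each variable $e$. If
\begin{equation}\label{eq:lll}
2\gamma_\alpha\exp\Big(\sum_{e\in Q_\alpha}\load(e)\Big)\le x_\alpha\qquad\text{for all }\alpha,
\end{equation}
then an outcome avoiding all the events exists. It can be found with $O(m^2)$ expected tests of events and redrawings of sets $Q_\alpha$.
\end{lemma}

\begin{proof}
Draw all variables from their joint law $\mu$, and let $Z$ be the set of all indices, in a fixed order. While $Z\ne\emptyset$, remove its first element $\alpha$ and test $\mathcal E_\alpha$. If the event holds, redraw $Q_\alpha$ and add to $Z$ every $\beta$ with $D_\beta\cap Q_\alpha\ne\emptyset$. Events with indices outside $Z$ are always false, so the outcome is correct on termination.

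A history $h$ is a sequence of test results. It determines the current set $Z_h$. Let $N(h)$ be the number of its positive tests and $\gamma(h)$ the product of their numbers $\gamma_\alpha$. We claim that
\[
\Pr(\text{history }h,\ \text{current outcome }\omega)\le\gamma(h)\mu(\omega).
\]
This holds initially, and a negative test preserves it. After a positive test of $\mathcal E_\alpha$, the probability of reaching $\omega$ is at most $\gamma(h)\mu(\omega)$ times the conditional probability of $\mathcal E_\alpha$ given the values of $\omega$ outside $Q_\alpha$. The claim follows.

Put $w(h)=2^{N(h)}\gamma(h)\prod_{\beta\in Z_h}(1+x_\beta)$. If $\alpha$ is tested next, the two extensions of $h$ have total weight at most
\[
w(h)\,\frac{1+2\gamma_\alpha\exp\big(\sum_{e\in Q_\alpha}\load(e)\big)}{1+x_\alpha}\le w(h).
\]
The empty history has weight at most $2^m$. Thus $\mathbb E\,2^N\le2^m$ when the procedure is cut off after any fixed number of tests, and so $\mathbb EN\le m$ for the whole run. There are at most $m(N+1)$ tests.
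\end{proof}

\section{A Dimension-Free Construction of Input Matrices}

The main result is the following.

\begin{theorem}[MICP with forbidden states and finite lists]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $(A,B_a)$ be controllable with index $\nu$, and let all lists have size $q\ge2$. If
\begin{equation}\label{eq:main}
q^{\,l-k_{\max}}\ge\nu\,(ql)^C,
\end{equation}
then some admissible $B\in\mathbb R^{n\times l}$ makes $(A,B)$ controllable. Given the left eigenbases of $A$, Algorithm 1 below finds such a matrix, without error, in expected time polynomial in $n$, $l$ and $q$. In particular, with $L=k_{\max}+\log_q\nu$, it suffices to use
\[
l=L+O(1+\log_qL)
\]
inputs.
\end{theorem}

The index enters through one inequality.

\begin{lemma}\label{lem:index}
For any subspaces $K_i\subseteq V_i$, we have $\sum_i\dim K_i\le\nu\dim\big(\sum_iK_i\big)$.
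\end{lemma}

\begin{proof}
Lift a basis of each $K_i$ to left eigenvectors of $A$, and use all of these as the rows of a matrix $Y$. The rows are independent, and $YA=\Lambda Y$ for a diagonal matrix $\Lambda$. Therefore
\[
\sum_i\dim K_i=\rank\big(Y[B_a,\dots,A^{\nu-1}B_a]\big)
=\rank[YB_a,\dots,\Lambda^{\nu-1}YB_a]\le\nu\rank(YB_a).
\]
The row space of $YB_a$ is $\sum_iK_i$.
\end{proof}

Taking $K_i=V_i[T]$ gives $\sum_i\dim V_i[T]\le\nu|T|$. The construction uses nothing else about the system, so we prove it for arbitrary subspaces.

\begin{theorem}\label{thm:sub}
Let $V_1,\dots,V_p\subseteq\CC^E$ be subspaces of dimension at most $k$, where $k\ge1$. Suppose that, for some $\rho\ge1$,
\begin{equation}\label{eq:hall}
\sum_i\dim V_i[T]\le\rho|T|\qquad\text{for all }T\subseteq E.
\end{equation}
Let a list of $q\ge2$ real numbers be given for each position in $E\times[l]$, and suppose that $q^{l-k}\ge\rho(ql)^C$ with $C=15600$. Then some matrix $B$ with entries in these lists satisfies $vB\ne0$ for all nonzero $v\in\bigcup_iV_i$. It can be found, without error, in expected time polynomial in $|E|$, $p$, $\rho$, $l$ and $q$.
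\end{theorem}

For the proof, set
\[
t=l-k,\qquad\sigma_0=(ql)^{2600},\qquad\sigma_{\tau+1}=\sigma_\tau^2 .
\]
The hypothesis on $l$ says that
\begin{equation}\label{eq:t}
q^t\ge\rho\sigma_0^6,
\end{equation}
and in particular $t\ge15600$. We use freely that $k\le l$, that $64l^4\le\sigma_0$, and that $\sum_{r\ge\tau}\sigma_r^{-h}\le2\sigma_\tau^{-h}$ for $h\ge1$. Let $\tau^*$ be the least index with $\sigma_{\tau^*}\ge|E|$, and $\tau_0$ the least index with $\sigma_{\tau_0}\ge\rho$. Then $\sigma_{\tau_0}\le\rho^2\sigma_0$.

\subsection{Splitting the Subspaces by Scale}

Suppose that we have a partition $E=T\cup R$ and sets $S_{i,\tau}\subseteq R$ for $i\in[p]$ and $0\le\tau\le\tau^*$. Define
\[
W_{i,-1}=V_i[T],\qquad W_{i,\tau}=V_i[T\cup S_{i,\tau}],\qquad P_{i,\tau}=W_{i,\tau}\setminus W_{i,\tau-1}.
\]
If $P_{i,\tau}\ne\emptyset$, we call $\alpha=(i,\tau)$ a \emph{piece of class $\tau$}. A \emph{detecting set} for $\alpha$ is a set $I\subseteq S_\alpha$ with $|I|\le k$ such that no vector of $P_\alpha$ vanishes on all of $I$. Whether $P_\alpha$ contains a vector satisfying given homogeneous linear equations can be decided by Gaussian elimination, which also produces such a vector.

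\begin{lemma}\label{lem:split}
If $E\ne\emptyset$, one can find in polynomial time a partition with $|T|\le|E|/2$ and sets $S_{i,\tau}$ such that:
\begin{itemize}
\item[(a)] $W_{i,\tau^*}=V_i$ and $|S_{i,\tau}|\le k\sigma_\tau$;
\item[(b)] for each $\tau$, every $j\in R$ lies in $S_{i,\tau}$ for at most $\rho\sigma_\tau^2$ indices $i$;
\item[(c)] every piece of class $\tau\ge1$ has $\sigma_{\tau-1}$ disjoint detecting sets, which are also found.
\end{itemize}
\end{lemma}

\begin{proof}
Represent $V_i$ by a matrix whose rows form a basis, and let $r_{i,\tau}$ be the function $r_{\sigma_\tau}$ for its columns. For $R\subseteq E$ put
\[
\Phi(R)=\sum_i\sum_{\tau=0}^{\tau^*}\sigma_\tau^{-2}\,r_{i,\tau}(R).
\]
By \eqref{eq:hall},
\[
\Phi(E)\le\Big(\sum_i\dim V_i\Big)\Big(\sum_\tau\sigma_\tau^{-1}\Big)\le\rho|E|/2 .
\]
Start with $R=E$. As long as the deletion of some element of $R$ lowers $\Phi$ by more than $\rho$, move that element to $T$. At most $|E|/2$ elements are moved.

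For the final $R$, let $S_{i,\tau}$ be its set of coloops for $r_{i,\tau}$. Deleting $j$ would lower $\Phi$ by the sum of $\sigma_\tau^{-2}$ over the pairs $(i,\tau)$ with $j\in S_{i,\tau}$. This sum is at most $\rho$, which gives (b). The size bound in (a) is in Lemma~\ref{lem:union}. Since $\sigma_{\tau^*}\ge|E|$, every nonzero column in $R$ is a coloop for $r_{i,\tau^*}$, and hence $W_{i,\tau^*}=V_i$.

For (c), Lemma~\ref{lem:union} supplies $\sigma_{\tau-1}$ disjoint bases of the columns in $R\setminus S_{i,\tau-1}$. A vector $v\in P_{i,\tau}$ is nonzero somewhere on this set, and therefore somewhere on each of the bases. Its support within $R$ lies in $S_{i,\tau}$. So the intersections of the bases with $S_{i,\tau}$ are detecting sets.
\end{proof}

By (a), every vector of $V_i$ belongs to $V_i[T]$ or to one of the sets $P_{i,\tau}$. The rows of $B$ in $T$ will be chosen recursively, and those in $R$ will take care of the pieces.

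\subsection{Reserving Entries for the Large Scales}

An \emph{entry} now means a position in $R\times[l]$. The next lemma finds sets of entries that nearly miss the small pieces, yet contain many detecting sets for the large ones.

\begin{lemma}\label{lem:thin}
In expected polynomial time one can construct sets $R\times[l]=F_{\tau_0}\supseteq F_{\tau_0+1}\supseteq\cdots$, eventually empty, such that for every $\tau\ge\tau_0$:
\begin{itemize}
\item[(a)] for every piece $\alpha$ of class at most $\tau$, the set $F_{\tau+1}$ contains at most one entry of $S_\alpha\times[l]$;
\item[(b)] for every piece of class $r\ge\tau+6$ and every column $c$, there are $\sigma_{r-1}/\sigma_\tau^{16}$ disjoint detecting sets $I$ with $I\times\{c\}\subseteq F_\tau$. These sets are also constructed.
\end{itemize}
\end{lemma}

\begin{proof}
The number in (b) is an integer, because $\sigma_{r-1}$ is a power of $\sigma_\tau^{32}$. For $\tau=\tau_0$, property (b) follows from Lemma~\ref{lem:split}(c). Suppose that $F_\tau$ has been built. If no piece has class at least $\tau+7$, take $F_{\tau+1}=\emptyset$. Otherwise write $\sigma=\sigma_\tau$ and $\Delta=\sigma^5$.

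Join two distinct entries of $F_\tau$ if both lie in $S_\alpha\times[l]$ for some piece $\alpha$ of class at most $\tau$. By Lemma~\ref{lem:split} and $\rho\le\sigma$, every closed neighbourhood in this graph has size at most
\[
1+\sum_{r\le\tau}\rho\sigma_r^2\cdot k\sigma_r\cdot l\le1+2l^2\sigma^4\le\Delta .
\]
As in Luby (1986), mark the entries of $F_\tau$ independently, each with probability $1/(2\Delta)$. Let $F_{\tau+1}$ consist of the marked entries with no marked neighbour. Property (a) holds for every marking, and each entry is retained with probability at least $1/(4\Delta)$. It remains to choose the marking so that (b) holds for $\tau+1$.

Fix a piece $\alpha=(i,r)$ with $r\ge\tau+7$ and a column $c$. We have $M=\sigma_{r-1}/\sigma^{16}$ disjoint detecting sets, which we view as sets of entries in column $c$. At most $k\Delta^2$ entries lie within distance two of any one of them. Thus we can greedily select $M'=\lceil M/(k\Delta^2)\rceil$ of the sets so that their closed neighbourhoods are disjoint.

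Scan the selected sets in order, maintaining a set $I'$ of rows that is initially empty. On reaching a set $I$, use a fixed rule to choose $v\in P_\alpha$ vanishing on $I'$ and a row $j\in I$ with $v_j\ne0$. If $(j,c)$ is retained, call the step a success and add $j$ to $I'$. As soon as $I'$ is a detecting set, output it and reset $I'$ to the empty set. Each success lowers the dimension of the space of vectors of $V_i$ that vanish on $I'$. So an output takes at most $k$ successes. The output sets are disjoint, and their entries in column $c$ lie in $F_{\tau+1}$.

Because the neighbourhoods are disjoint, each step succeeds with probability at least $1/(4\Delta)$, conditionally on the earlier steps. Let $\mathcal E_{\alpha,c}$ be the event that there are fewer than $M'/(8\Delta)$ successes. The Chernoff bound gives
\[
\Pr(\mathcal E_{\alpha,c})\le\exp\big(-M'/(32\Delta)\big).
\]
If this event does not occur, the number of outputs is at least
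\[
\Big\lfloor\frac M{8k^2\Delta^3}\Big\rfloor\ge\frac M{\sigma^{16}}=\frac{\sigma_{r-1}}{\sigma_{\tau+1}^{16}},
\]
as required.

Apply Lemma~\ref{lem:lll} to these events. For $\mathcal E_{\alpha,c}$, let both $D$ and $Q$ be the set of marks in the selected closed neighbourhoods, so that $|Q|\le k\Delta M'$, and let $x=\sigma_r^{-3}$. By Lemma~\ref{lem:split}(b), every mark has load at most
\[
\Delta\sum_{r\ge\tau+7}\rho\sigma_r^2\sigma_r^{-3}\le\frac{2\sigma^6}{\sigma_{\tau+7}}=2\sigma^{-122}.
\]
The total load of $Q$ is therefore at most $M'/(64\Delta)$. Also, since $\sigma_{r-1}\ge\sigma^{64}$,
\[
\frac{M'}{64\Delta}\ge\frac M{\sigma^{16}}=\frac{\sigma_{r-1}}{\sigma^{32}}\ge\sigma_{r-1}^{1/2}=\sigma_r^{1/4}.
\]
Hence the left side of \eqref{eq:lll} is at most $2\exp(-\sigma_r^{1/4})\le\sigma_r^{-3}$. Lemma~\ref{lem:lll} yields the desired marking. There are polynomially many events, each is tested in polynomial time, and at most $\tau^*$ rounds of marking take place.
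\end{proof}

\subsection{Choosing the Entries}

For a piece $\alpha$ of class $\tau$, the set $F_{\max(\tau,\tau_0)+1}$ contains at most one entry of $S_\alpha\times[l]$. Let $J_\alpha$ be $[l]$ with the column of that entry removed, if there is such an entry. Then $|J_\alpha|\ge l-1$. Define the failure event
\begin{equation}\label{eq:event}
\mathcal E_\alpha:\qquad\text{some }v\in P_\alpha\text{ satisfies }vB_c=0\text{ for all }c\in J_\alpha .
\end{equation}

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Algorithm 1:} Construction of an input matrix from finite lists

\textbf{Input:} bases of $V_1,\dots,V_p\subseteq\CC^E$, the lists, and $k,l,\rho$ as in Theorem~\ref{thm:sub}.

\textbf{Output:} a matrix $B$ from the lists with $vB\ne0$ for all nonzero $v\in\bigcup_iV_i$.
\begin{enumerate}
\item If $E=\emptyset$, stop. Otherwise compute $T$, $R$ and the pieces by Lemma~\ref{lem:split}.
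\item Choose the rows in $T$ by a recursive call on the spaces $V_i[T]\subseteq\CC^T$.
\item Construct the sets $F_\tau$ by Lemma~\ref{lem:thin}.
\item Draw the entries in $R\times[l]$ independently and uniformly from their lists. Run the procedure of Lemma~\ref{lem:lll} on the events \eqref{eq:event}, with the sets $Q_\alpha$ specified in the proof below.
\end{enumerate}}}
\medskip

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
We use induction on $|E|$. The spaces $V_i[T]$ inherit \eqref{eq:hall}, so Step 2 ensures $vB\ne0$ for their nonzero vectors, whatever the rows in $R$ are. Every other nonzero vector of $V_i$ lies in some $P_\alpha$. It therefore suffices to verify \eqref{eq:lll} in Step 4.

With the rows in $T$ fixed, $\mathcal E_\alpha$ is determined by $D_\alpha=S_\alpha\times J_\alpha$. For a piece of class $\tau$ put $x_\alpha=1/(\rho\sigma_\tau^5)$. By Lemma~\ref{lem:split}(b), class $\tau$ contributes at most $\sigma_\tau^{-3}$ to the load of any entry. If $r>\tau_0$, the choice of $J_\alpha$ makes $D_\alpha$ disjoint from $F_r$ for every piece of class less than $r$. Consequently
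\begin{equation}\label{eq:load}
\load(e)\le\sigma_0^{-2}\ \text{ for all }e,\qquad
\load(e)\le\sigma_r^{-2}\ \text{ for }e\in F_r,\ r>\tau_0 .
\end{equation}
We shall choose each $Q_\alpha$ with total load at most $1$. Condition \eqref{eq:lll} then follows from
\begin{equation}\label{eq:goal}
\gamma_\alpha^{-1}\ge6\rho\sigma_\tau^5 .
\end{equation}

\emph{Pieces of class $0$.} Let $\alpha=(i,0)$ and $U=V_i[T]$. Choose a basis $v_1,\dots,v_h$ of $W_{i,0}$ modulo $U$ whose restriction to $R$ is in reduced echelon form. Let $I\subseteq S_\alpha$ be its set of pivots, and take $Q_\alpha=I\times J_\alpha$. This set has at most $l^2$ entries, so its total load is at most $1$.

Condition on the entries outside $Q_\alpha$, and let $B'$ consist of the columns of $B$ in $J_\alpha$. The space $UB'$ is now fixed. The rows $v_gB'$ are independent random vectors, each uniform on a translate of a product of $q$-element sets. If $\mathcal E_\alpha$ occurs, some $v_gB'$ lies in the span of $UB'$ and $v_1B',\dots,v_{g-1}B'$. This span has dimension at most $\dim U+g-1<k$. A subspace of dimension $f$ contains at most $q^f$ points of such a product, because its vectors are determined by $f$ suitable coordinates. The conditional probability of $\mathcal E_\alpha$ is thus at most
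\[
\sum_{f<k}q^{f-(l-1)}\le q^{1-t}=:\gamma_\alpha .
\]
By \eqref{eq:t}, $\gamma_\alpha^{-1}\ge\rho\sigma_0^6/q\ge6\rho\sigma_0^5$, which is \eqref{eq:goal}.

\emph{Pieces of class $\tau\ge1$.} Let $\alpha=(i,\tau)$. In each column $c\in J_\alpha$ we select $d$ disjoint detecting sets, as follows.
\begin{itemize}
\item If $\tau\le\tau_0+6$, put $d=\sigma_0$ and take sets from Lemma~\ref{lem:split}(c).
\item If $\tau\ge\tau_0+7$, put $d=\sigma_{\tau-6}$ and take sets inside $F_{\tau-6}$. Lemma~\ref{lem:thin}(b) supplies $d^{16}$ of them.
\end{itemize}
Let $Q_\alpha$ consist of the selected entries. Then $|Q_\alpha|\le lkd\le d^2$, and by \eqref{eq:load} its total load is at most $1$ in both cases.

Condition on the entries outside $Q_\alpha$, and expose the columns in $J_\alpha$ one at a time. Let $K$ be the space of vectors of $W_{i,\tau}$ that annihilate the columns exposed so far. While $K\cap P_\alpha\ne\emptyset$, choose a vector $v$ in this set, and say that the next column $c$ is wasted if $vB_c=0$. The vector $v$ is nonzero on at least $d$ of the rows selected in column $c$. By Lemma~\ref{lem:lo}, the column is wasted with conditional probability at most $d^{-1/2}$.

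A column that is not wasted lowers $\dim K$. If $\mathcal E_\alpha$ occurs, then $K$ meets $P_\alpha$ to the end and so remains nonzero. At least $|J_\alpha|-(k-1)\ge t$ columns are then wasted. A union bound over sets of $t$ columns shows that the conditional probability of $\mathcal E_\alpha$ is at most
\[
l^td^{-t/2}\le d^{-t/4}=:\gamma_\alpha .
\]
If $\tau\le\tau_0+6$, then $\sigma_\tau\le(\rho^2\sigma_0)^{64}$, and \eqref{eq:t} gives
\[
\gamma_\alpha^{-1}=\sigma_0^{t/4}\ge(q^t)^{650}\ge(\rho\sigma_0)^{650}\ge6\rho^{641}\sigma_0^{320}\ge6\rho\sigma_\tau^5 .
\]
If $\tau\ge\tau_0+7$, then $\rho\le d$ and $\sigma_\tau=d^{64}$, so $\gamma_\alpha^{-1}\ge d^{3900}\ge6\rho\sigma_\tau^5$. This proves \eqref{eq:goal} in all cases.

Step 4 has at most $p(\tau^*+1)$ events, each tested by Gaussian elimination, so it takes expected polynomial time. Each call makes one recursive call, on a set at most half as large. The bound on the running time follows.
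\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:index}, Theorem~\ref{thm:sub} applies with $E=\Xa$, $k=k_{\max}$ and $\rho=\nu\le n$. Lemma~\ref{lem:pbh} gives controllability.

Condition \eqref{eq:main} reads $l\ge L+C(1+\log_ql)$. Take $l=\lceil L+C_1(1+\log_qL)\rceil$. Since $L\ge1$, we have $l\le(2+2C_1)L$, and so $\log_ql\le\log_qL+\log_2(2+2C_1)$. The condition therefore holds when $C_1$ is a sufficiently large absolute constant.
\end{proof}

\begin{remark}[Several plants]
Inequality \eqref{eq:hall} is additive over families of subspaces. Hence Theorem~\ref{thm:main} also provides one input matrix that makes each of several plants with a common accessible set controllable. In that case $\nu$ is the sum of their indices, and $k_{\max}$ is the largest multiplicity occurring in any of them. By duality, the same results hold for output matrices when some states cannot be measured.
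\end{remark}

\section{An Excess Independent of the Multiplicities}

In Theorem~\ref{thm:main}, the excess $l-k_{\max}$ contains a term of order $\log_qk_{\max}$. This term can be removed if only existence is required.

\begin{theorem}\label{thm:exist}
There is an absolute constant $C_2$ with the following property. Let $(A,B_a)$ be controllable with index $\nu$, and let all lists have size $q\ge2$. If
\[
l\ge k_{\max}+C_2(1+\log_q\nu),
\]
then some admissible $B\in\mathbb R^{n\times l}$ makes $(A,B)$ controllable.
\end{theorem}

The reason is that no input has to be wasted on an eigenspace as long as more than $2\nu$ of its dimensions remain uncontrolled. This follows from the next lemma. Its reduction to products of linear forms follows the polynomial method of Alon and Tarsi (1989), and the rest is in the spirit of homological proofs of Hall-type theorems (Meshulam, 2001).

\begin{lemma}\label{lem:pairs}
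Let $u_1,v_1,\dots,u_m,v_m$ be linearly independent linear forms on $\CC^s$. Every product of $s$ two-element subsets of $\CC$ contains a point $b$ with $(u_i(b),v_i(b))\ne(0,0)$ for all $i$.
\end{lemma}

\begin{proof}
Let $\mathcal S=\CC[y_1,\dots,y_s]$ and $\mathcal I=(y_1^2,\dots,y_s^2)$. By the Combinatorial Nullstellensatz (Alon, 1999), a homogeneous polynomial in which some squarefree monomial has nonzero coefficient cannot vanish on a product of two-element sets. It thus suffices to show that some product $w_1\cdots w_m$, with $w_i\in\{u_i,v_i\}$, lies outside $\mathcal I$.

For a graded module $N$, write $N(a)_d=N_{a+d}$. Let $\mathcal D_i$ be the complex
\[
\CC[u_i,v_i](1)^2\longrightarrow\CC[u_i,v_i](2),\qquad(f,g)\longmapsto v_if-u_ig,
\]
in cohomological degrees $0$ and $1$. Its $H^0$ is generated by $z_i=(u_i,v_i)$, which has internal degree $0$. Its $H^1$ is $\CC$, in internal degree $-2$. Extend the $2m$ forms to a coordinate system. Let $\mathcal D$ be the tensor product over $\CC$ of all the $\mathcal D_i$ and the polynomial ring in the remaining coordinates. This is a complex of graded free $\mathcal S$-modules, and the K\"unneth formula gives
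\begin{equation}\label{eq:kun}
H^j(\mathcal D)_d=0\qquad\text{for }d<-2j .
\end{equation}
The element $z=z_1\otimes\dots\otimes z_m\otimes1\in\mathcal D^0$ is a nonzero cycle of internal degree $0$. Its coordinates are the $2^m$ products in question.

The Koszul resolution of the regular sequence $y_1^2,\dots,y_s^2$ splits into exact sequences
\[
0\to Z_{j+1}\to\mathcal S(-2j-2)^{\binom s{j+1}}\to Z_j\to0\qquad(0\le j<s),
\]
with $Z_0=\mathcal I$ and $Z_s=0$. Tensor them over $\mathcal S$ with $\mathcal D$ and take cohomology. By \eqref{eq:kun}, $H^j(\mathcal D)_{-2j-2}=0$. So each connecting map
\[
H^j(\mathcal D\otimes Z_j)_0\longrightarrow H^{j+1}(\mathcal D\otimes Z_{j+1})_0
\]
is injective, and hence $H^0(\mathcal D\otimes\mathcal I)_0=0$. This space consists of the cycles in $\mathcal D^0$ of internal degree $0$ whose coordinates all lie in $\mathcal I$. Some coordinate of $z$ therefore lies outside $\mathcal I$.
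\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Put $k=\min(k_{\max},2\nu)$ and $t=l-k_{\max}$. We choose the first $k_{\max}-k$ columns one at a time. Let $K_i\subseteq V_i$ be the space of vectors that annihilate the columns already chosen, and let $\mathcal H=\{i:\dim K_i>2\nu\}$. By Lemma~\ref{lem:index},
\[
\dim\sum_{i\in\mathcal H'}K_i\ge2|\mathcal H'|\qquad\text{for all }\mathcal H'\subseteq\mathcal H .
\]
Rado's theorem states that a finite family of subspaces has linearly independent representatives if, for every $r$, any $r$ of its members span a space of dimension at least $r$ (Rado, 1942). Apply it to two copies of each $K_i$, $i\in\mathcal H$. We obtain jointly independent vectors $u_i,v_i\in K_i$. Lemma~\ref{lem:pairs} then provides an admissible column that lowers $\dim K_i$ for every $i\in\mathcal H$. After $k_{\max}-k$ columns, all the $K_i$ have dimension at most $k$.

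These spaces satisfy \eqref{eq:hall} with $\rho=\nu$, and $k+t$ columns remain. Since $k+t\le3\nu t$, Theorem~\ref{thm:sub} applies as soon as
\[
t\ge(C+1)\log_q\nu+C+C\log_2(3t).
\]
This holds for all $t\ge C_2(1+\log_q\nu)$ if $C_2$ is large enough. Lemma~\ref{lem:pbh} completes the proof.
\end{proof}

\section{Lower Bounds and Hardness of Approximation}

Zhang and Zhou (2018) related the number of input links to graph coloring. With finite lists, the number of inputs is itself governed by a coloring problem. This shows that the term $\log_q\nu$ is unavoidable.

\begin{theorem}\label{thm:lower}
Let all lists equal $\{0,\dots,q-1\}$, where $q\ge2$.
\begin{itemize}
\item[(a)] For all positive integers $k$ and $\nu$, there is a rational instance with $k_{\max}=k$ and index $\nu$ such that
\[
l_q(A,\Xa)\ge\max\{k,\log_q(\nu+1)\}.
\]
\item[(b)] Fix $q$ and $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every instance of sufficiently large index, a solution with at most $l_q(A,\Xa)+(1-\varepsilon)\log_q\nu$ inputs. For zero-error algorithms with expected polynomial running time, the same holds unless $\mathrm{NP}=\mathrm{ZPP}$. Both statements hold even if $A$ is rational, has distinct rational eigenvalues, and is given with its eigenvectors.
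\end{itemize}
\end{theorem}

\begin{proof}
Let $G$ be a simple graph on $[s]$, with chromatic number $\chi$, and let $e_1,\dots,e_s$ be the unit row vectors. For $u\in[s]$, define an $s\times s$ matrix $R_u$ whose row $v$ is $e_v-e_u$ if $uv$ is an edge, and $e_v$ otherwise. Row $u$ is $e_u$, so $R_u$ is invertible. Hence so is the $s^2\times s^2$ matrix
\[
X=\begin{bmatrix}R_1&&&\\R_2&I&&\\\vdots&&\ddots&\\R_s&&&I\end{bmatrix}.
\]
Let $\Lambda_\eta$ be diagonal, with entry $u+\eta v$ in position $v$ of block $u$. Put $A=X^{-1}\Lambda_\eta X$, and let $\Xa$ consist of the first $s$ states.

For $\eta=0$, block $(u,r)$ of the square matrix $X[B_a,AB_a,\dots,A^{s-1}B_a]$ is $u^{r-1}R_u$. This matrix is invertible by Vandermonde's formula. Its determinant is therefore a nonzero polynomial in $\eta$, of degree at most $s^3$. Choose $\eta\in\{1/s,1/(s+1),\dots,1/(s+s^3)\}$ at which it does not vanish. Then $A$ has distinct positive rational eigenvalues, and $\nu=s$, since fewer than $s$ blocks cannot have rank $s^2$. The construction takes polynomial time.

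The left eigenvectors of $A$ are the multiples of the rows of $X$. By Lemma~\ref{lem:pbh}, $(A,B)$ is controllable exactly when the $s$ accessible rows of $B$ are nonzero and the rows of adjacent vertices differ. Thus a solution with $l$ inputs is a proper coloring of $G$ from a palette of $q^l-1$ colors, and
\[
l_q(A,\Xa)=\lceil\log_q(\chi+1)\rceil .
\]

For (a), take the complete graph on $\nu$ vertices. Form the direct sum of $A$ with the $k\times k$ zero matrix, and make the new states accessible. The index is unchanged and $k_{\max}=k$. Each summand must be controllable, which gives the two lower bounds.

For (b), an algorithm of the stated kind would color every sufficiently large graph with at most
\[
q^{\,l_q(A,\Xa)}s^{1-\varepsilon}\le2q\chi s^{1-\varepsilon}\le\chi s^{1-\varepsilon/2}
\]
colors. For every fixed $\delta>0$, approximating the chromatic number of an $s$-vertex graph within a factor $s^{1-\delta}$ is NP-hard (Zuckerman, 2007).
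\end{proof}

\begin{remark}
By Theorems~\ref{thm:main} and \ref{thm:lower}(a), the largest value of $l_q(A,\Xa)$ over instances with given $k_{\max}$ and $\nu$ lies between $\max\{k_{\max},\log_q\nu\}$ and $(1+o(1))(k_{\max}+\log_q\nu)$, as the latter sum grows. It is thus determined within a factor $2+o(1)$, and asymptotically whenever one of the two terms dominates the other. For fixed $q$ and bounded $k_{\max}$, Algorithm 1 uses $\log_q\nu+O(\log\log\nu)$ inputs as $\nu\to\infty$, which matches Theorem~\ref{thm:lower}(b).
\end{remark}

\section{Conclusions}

Forbidden states cost no additional inputs when the gains are arbitrary real numbers. With gains $0$ and $1$, we have shown that the worst-case number of inputs beyond $k_{\max}$ has order $\log\nu$ as $\nu$ grows, independently of the dimension and of the multiplicities. For lists of any size $q\ge2$, an input matrix with $k_{\max}+\log_q\nu$ columns, up to a lower-order term, can be built from the eigenbases in expected polynomial time. The coefficient of $\log_q\nu$ is best possible.

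The results are asymptotic. The constant $C$ has not been optimized, and with its present value Theorem~\ref{thm:main} improves on the union bound only for extremely large systems. As further topics, it would be useful to obtain small constants, to derandomize Algorithm 1, and to make Theorem~\ref{thm:exist} constructive. We also leave open whether exactly $k_{\max}$ inputs suffice once $k_{\max}$ exceeds a constant multiple of $1+\log_q\nu$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Achlioptas, D., \& Iliopoulos, F. (2016). Random walks that find perfect objects and the Lov\'asz local lemma. \emph{Journal of the ACM}, 63(3).
\item Aguilar, C. O. (2020). Strongly uncontrollable network topologies. \emph{IEEE Transactions on Control of Network Systems}, 7(2).
\item Aguilar, C. O., \& Gharesifard, B. (2015). Graph controllability classes for the Laplacian leader-follower dynamics. \emph{IEEE Transactions on Automatic Control}, 60(6).
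\item Alon, N. (1999). Combinatorial Nullstellensatz. \emph{Combinatorics, Probability and Computing}, 8, 7--29.
\item Alon, N., \& Tarsi, M. (1989). A nowhere-zero point in linear mappings. \emph{Combinatorica}, 9, 393--395.
\item Ballotta, L., Joseph, G., Abbas, W., Fosson, S. M., Murthy, C. R., Nagahara, M., Olshevsky, A., Poe, K., \& Vidal, R. (2026). Sparsity in control problems: Recent trends and open challenges. arXiv:2610.09787.
\item Erd\H os, P. (1945). On a lemma of Littlewood and Offord. \emph{Bulletin of the American Mathematical Society}, 51, 898--902.
\item Hsu, S.-P. (2017). Laplacian controllability of threshold graphs. arXiv:1711.10667.
\item Luby, M. (1986). A simple parallel algorithm for the maximal independent set problem. \emph{SIAM Journal on Computing}, 15, 1036--1053.
\item Meshulam, R. (2001). The clique complex and hypergraph matching. \emph{Combinatorica}, 21, 89--94.
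\item Moser, R. A., \& Tardos, G. (2010). A constructive proof of the general Lov\'asz local lemma. \emph{Journal of the ACM}, 57(2).
\item Olshevsky, A. (2014). Minimal controllability problems. \emph{IEEE Transactions on Control of Network Systems}, 1, 249--258.
\item Rado, R. (1942). A theorem on independence relations. \emph{Quarterly Journal of Mathematics}, 13, 83--89.
\item Sauermann, L., \& Xu, Z. (2023). Essential covers of the hypercube require many hyperplanes. arXiv:2310.05775.
\item Schrijver, A. (2003). \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer.
\item Yehuda, G., \& Yehudayoff, A. (2024). A lower bound for essential covers of the cube. \emph{Combinatorica}, 44.
\item Zhang, Y., \& Zhou, T. (2018). Input matrix construction and approximation using a graphic approach. arXiv:1806.03475.
\item Zhou, T. (2016). Minimal inputs/outputs for a networked system. arXiv:1610.00063.
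\item Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing}, 3, 103--128.
\end{list}

\end{document}
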